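# Multiplicative Subgradient Algorithm and the Complexity of Pseudoconvex Minimization under Bound Constraints

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations are needed to minimize, within $\varepsilon$, the maximum of finitely many functions that are pseudoconvex on a box in $\mathbb R^d$, when nothing is assumed outside the box. Let the gradients be bounded by $G$, let a minimizer lie within $R$ of the starting point, and let $n=GR/\varepsilon$ be large. A new algorithm, using feasible points only, needs $O(n^3\log(n\log d))$ evaluations. On the nonnegative orthant with $d\ge n^4$, no deterministic method does better. In sufficiently high dimension the exponent $3$ is also optimal for randomized methods. Thus the classical bound $O(n^2)$, valid for convex objectives and for objectives satisfying the hypotheses beyond the feasible set, fails under sign constraints alone. The deterministic complexity is also found for simplices, $\Theta(n^2\log d)$ when $d\ge n^4$, and for the worst polytopes, $\Theta(d\log n)$ when $d\ge3$.

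## 1. INTRODUCTION

This paper concerns the problem treated by Sreedharan [16]: minimize, over a polyhedron $X$, the maximum of finitely many functions that are pseudoconvex on $X$. His $\varepsilon$-subgradient projection algorithm visits only feasible points and cannot jam. No rate of convergence is given in [16]. We ask how fast this problem can be solved by any method.

The words "on $X$" matter. Generalized convexity often holds on the nonnegative orthant and nowhere beyond it, and the orthant is the setting of Arrow and Enthoven [1]. For example, $-(x_1+\delta)(x_2+\delta)$ is pseudoconvex on the unit square for every $\delta>0$, but not on the square enlarged by $2\delta$.

The known dimension-free estimates do not cover this situation. The normalized subgradient method of Nesterov [13] needs $O(n^2)$ evaluations; see also Kiwiel [9], Hazan, Levy and Shalev-Shwartz [6], and Nesterov [14]. Its analysis uses the objective on a full ball around a minimizer, infeasible points included. Khachatryan and Lara [8] likewise impose their hypotheses for quasiconvex objectives on an enlargement of $X$. With hypotheses confined to $X$, the best earlier bound known to us is the $O(d\log n)$ of the center of gravity method of Levin [10] and Newman [15].

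We show that for bound constraints the dependence on the dimension can be reduced from $d$ to $\log\log d$. We also show that, for deterministic methods, this dependence cannot be removed and the exponent of $n$ rises from $2$ to $3$.

The algorithm borrows three devices from online learning: the product update of Cesa-Bianchi, Mansour and Stoltz [3], the entropy with several scales of Bubeck, Devanur, Huang and Niazadeh [2], and the mixing step of Herbster and Warmuth [7]. The lower bounds use the resisting oracle method of Nemirovsky and Yudin [12]. What we add is the normalization of the step, a moving scale that produces the factor $\log\log d$, and the adversary of Section 7.

The results are stated in Section 2. The algorithm is given in Section 4 and analyzed in Sections 5 and 6. Section 7 proves its optimality, and Section 8 treats other polyhedra.

## 2. PROBLEM

Let $X\subset\mathbb R^d$, $d\ge2$, be a nonempty polyhedron. Let $f_1,\dots,f_r$ be continuously differentiable near $X$ and *pseudoconvex on $X$*, that is,

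$$x,y\in X,\quad \nabla f_j(x)\cdot(y-x)\ge0\quad\Longrightarrow\quad f_j(y)\ge f_j(x).$$

The problem is

$$(P)\qquad \text{minimize } f(x)=\max_{1\le j\le r}f_j(x)\quad\text{subject to } x\in X.$$

We assume that $|\nabla f_j|\le G$ on $X$, and that a minimizer $x^*$ lies within Euclidean distance $R$ of a given point $\bar x\in X$. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f(x^*)+\varepsilon$. Put

$$n=GR/\varepsilon .$$

A method knows $X,\bar x,G,R,\varepsilon$. An *evaluation* at $x\in X$ gives it all the values $f_j(x)$ and gradients $\nabla f_j(x)$. Only evaluations are counted, and arithmetic is exact. Our upper bounds use just $f(x)$ and one active gradient. Our lower bounds hold even if $r=1$, $f$ is of class $C^\infty$, and each evaluation reveals the derivatives of all orders.

A *box* is a product of closed intervals, bounded or not. Below, $c,C,n_0$ are positive absolute constants and $n\ge n_0$.

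**2.1 THEOREM.**

(a) *If $X$ is a box, then Algorithm 4.1 finds an $\varepsilon$-solution of $(P)$ with at most $Cn^3\log(n\log d)$ evaluations.*

(b) *Let $X=[0,\infty)^d$ or $X=[0,R]^d$, with $\bar x=0$ and $d\ge n^4$. Every deterministic method needs at least $cn^3\log(n\log d)$ evaluations in the worst case.*

(c) *For the same $X$ and $\bar x$, and $d$ sufficiently large in terms of $n$, every randomized method with success probability at least $1/2$ needs at least $cn^3$ evaluations in the worst case.*

**2.2 THEOREM.**

(a) *If $X$ is a polytope with $M$ vertices and diameter at most $R$, then $36n^2\log M+1$ evaluations suffice. For the simplex $\{x\ge0\mid\sum x_i=R/\sqrt2\}$ with $d\ge n^4$, every deterministic method needs at least $cn^2\log d$.*

(b) *For every polyhedron, $3d\log(2n)+1$ evaluations suffice. For each $d\ge3$ there is a polytope on which every deterministic method needs at least $cd\log n$.*

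## 3. NOTATION

We write $b^+=\max(b,0)$ and $b^-=\max(-b,0)$, coordinatewise for vectors. Logarithms are natural unless a base is shown. For a fixed $\rho\in(0,R]$ and $z\in X$, let

$$V(z)=\{y\in X\mid |y-z|\le\rho\}.$$

An *active gradient* at $x$ is a vector $g=\nabla f_j(x)$ with $f_j(x)=f(x)$. As in [16, Corollary 7.2], pseudoconvexity gives

$$y\in X,\quad f(y)<f(x)\quad\Longrightarrow\quad g\cdot(y-x)<0.\tag{3.1}$$

A box problem is in *standard form* if

$$X=\prod_{i=1}^d[0,U_i],\qquad 0<U_i\le R,\qquad \bar x=0.\tag{3.2}$$

Any box $\prod[l_i,u_i]$ can be brought to this form. Substitute $x=\bar x+v-w$, where

$$0\le v_i\le\min(R,u_i-\bar x_i),\qquad 0\le w_i\le\min(R,\bar x_i-l_i),$$

and delete the variables whose range is $\{0\}$. The substitution maps the new box into the old one and preserves pseudoconvexity. The minimizer $x^*$ is the image of $((x^*-\bar x)^+,(x^*-\bar x)^-)$, which has length at most $R$. The dimension is at most doubled, and $G$ is replaced by $\sqrt2G$. We assume (3.2) in Sections 4 to 6.

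Let $K$ be the number of iterations, and put

$$J=\lceil\log_2 4d\rceil,\qquad \alpha=\frac1{KJ},\qquad \Lambda=\log(2^{15}K^7J^3).\tag{3.3}$$

To an interval $[0,U]$ we attach the *scales* $T_0=U$ and $T_l=2^{1-l}U$, $1\le l\le J$. For $S\ge T_J$ define $q(S)\in\mathbb R^{J+1}$ by

$$q_l(S)=\tfrac18\min(T_l,\,S^2/T_l)\quad(1\le l\le J),\qquad q_0(S)=U-\sum_{l\ge1}q_l(S).$$

Then

$$\tfrac1{16}\min(S,U)\le\sum_{l\ge1}q_l(S)\le\tfrac12\min(S,U),\qquad \sum_{l\ge1}T_lq_l(S)\le\tfrac18JS^2.\tag{3.4}$$

The first inequality comes from the largest scale not exceeding $S$. The second comes from summing two geometric series, and the third holds term by term.

## 4. ALGORITHM

Each coordinate $i$ carries its own scales, formed with $U=U_i$. It also carries a number $S$ and a positive vector $p=(p_0,\dots,p_J)$ with sum $U$. We omit the index $i$ from these objects.

**4.1 ALGORITHM.** The parameters are $\rho\in(0,R]$ and $K$.

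*Step 0.* In every coordinate set $S=T_J$ and $p=q(S)$. Set $k=1$.

*Step 1.* Form $x_k$ by taking $p_1+\dots+p_J$ in every coordinate. If $|x_k|>2R$, set $b_k=-\rho x_k/|x_k|$ and GO TO Step 4.

*Step 2.* Evaluate $f(x_k)$ and an active gradient $g_k$. If $g_k=0$, STOP with the minimizer $x_k$.

*Step 3.* Compute

$$\Delta_k=\max\{g_k\cdot(y-x_k)\mid y\in X,\ |y-x_k|\le2R\},\qquad b_k=-\frac{\rho^2}{28\,\Delta_k}\,g_k .$$

*Step 4.* In every coordinate, with $x$ and $b$ the components of $x_k$ and $b_k$, put

$$p_0'=p_0(1+b^-/T_0),\qquad p_l'=p_l(1+b^+/T_l)\quad(l\ge1).$$

*Step 5.* In every coordinate find $\lambda\ge0$ such that the numbers $p_l''=p_l'e^{-\lambda/T_l}$, $0\le l\le J$, have sum $U$.

*Step 6.* In every coordinate replace $S$ by $(S^2+b^+x/K)^{1/2}$, and then replace $p$ by $(1-\alpha)p''+\alpha q(S)$.

*Step 7.* If $k<K$, increase $k$ by one and GO TO Step 1. Otherwise output the evaluated point with the least value of $f$.

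**4.2.** The steps are well defined. All components of $p$ stay positive, so $x_k$ is interior to $X$ and $\Delta_k>0$. The sum in Step 5 decreases continuously from a value at least $U$ to zero, so $\lambda$ exists and is unique. The stopping rule in Step 2 is justified by (3.1). Note also that $p\ge\alpha q(S)$ at the start of every iteration.

**4.3.** The maximum in Step 3 is found by a scalar search along the projection onto $X$ of the ray $x_k+tg_k$, $t\ge0$. Besides this search and the $d$ scalar equations of Step 5, an iteration takes $O(d\log d)$ operations.

**4.4.** Step 3 divides the gradient by the largest feasible increase of the linearization, rather than by its length. Near the boundary these two quantities can be very different. As a result, $b_k$ may have very large components. The analysis of the next section therefore allows arbitrary real increments.

## 5. AN ESTIMATE IN ONE VARIABLE

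In this section we follow a single coordinate, so $x_k$ and $b_k$ are real numbers. We denote by $p^k$ and $S_k$ the state at the start of iteration $k$. For $t\in[0,U]$ put

$$e_k(t)=\min_{0\le y\le U}\{b_k(y-x_k)+\tfrac12(y-t)^2\}.$$

Fix $z\in[0,U]$. Let $T=T_m$, $m\ge1$, be the smallest scale that is at least $z$. Then

$$z\le T\le\max(2z,T_J).$$

Let $\psi(u,v)=u\log(u/v)-u+v$, with $\psi(0,v)=v$. This function is convex in $v$, and $0\le\psi(u,v)\le(u-v)^2/v$. For $t\in\{0,z\}$ define

$$\Phi_t(p)=\sum_{l=0}^JT_l\,\psi(\pi_l,p_l),$$

where $\pi_0=U-t$, $\pi_m=t$, and all other $\pi_l$ are zero.

**5.1 LEMMA.** *For $t\in\{0,z\}$ and every $k$,*

$$e_k(t)\le\Phi_t(p^k)-\Phi_t(p^{k+1})+\alpha\Phi_t(q(S_{k+1})).$$

*Proof.* We first note that, for $0\le s\le\tau$, $\tau>0$ and $b\ge0$,

$$\min_{0\le y\le s}\{by+\tfrac12(y-s)^2\}\le\tau s\log(1+b/\tau).\tag{5.1.1}$$

This is clear for $s=0$. For $s>0$ put $u=b/s$. The left side is $s^2(u-u^2/2)$ if $u\le1$, and $s^2/2$ if $u\ge1$. In both cases it is at most $s^2\log(1+u)$. Concavity of the logarithm gives $s\log(1+b/s)\le\tau\log(1+b/\tau)$, which proves (5.1.1).

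Drop the index $k$. By Step 4,

$$\Phi_t(p)-\Phi_t(p')=\begin{cases}Tt\log(1+b/T)-bx,&b\ge0,\\ U(U-t)\log(1+|b|/U)-|b|(U-x),&b<0.\end{cases}$$

By (5.1.1) this is at least $e_k(t)$. In the second case (5.1.1) is applied to the variable $U-y$.

By Step 5, since both $\pi$ and $p''$ have sum $U$,

$$\Phi_t(p')-\Phi_t(p'')=-\lambda U+\sum_lT_lp''_l(e^{\lambda/T_l}-1)\ge0 .$$

Finally, $\Phi_t$ is convex and nonnegative, so Step 6 gives $\Phi_t(p^{k+1})\le\Phi_t(p'')+\alpha\Phi_t(q(S_{k+1}))$. The three inequalities together prove the lemma.

**5.2 LEMMA.** *We have $\Phi_0(q(S))\le JS^2$. If $p$ is positive with sum $U$ and $p_m\ge Te^{-\Lambda}$, then $\Phi_z(p)\le\Phi_0(p)+\Lambda T^2$.*

*Proof.* Put $\sigma=\sum_{l\ge1}q_l(S)$. By (3.4),

$$\Phi_0(q(S))\le\frac{JS^2}8+\frac{U\sigma^2}{U-\sigma}\le\frac{JS^2}{8}+\frac{S^2}2\le JS^2.$$

For the second statement we may assume $z>0$. Direct computation gives

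$$\Phi_z(p)-\Phi_0(p)=Tz\log\frac z{p_m}-Tz+U\psi(U-z,U)-Uz\log\frac U{p_0}.$$

Here $U\psi(U-z,U)\le z^2\le Tz$ and $p_0\le U$. So the difference is at most $Tz\log(z/p_m)\le\Lambda T^2$.

**5.3 THEOREM.** *For all real numbers $b_1,\dots,b_K$ and every $z\in[0,U]$,*

$$\sum_{k=1}^Ke_k(z)\le12\Lambda z^2+\frac{4\Lambda U^2}{d}+\frac1K\sum_{k=1}^Kb_k^+x_k.\tag{5.3.1}$$

*Proof.* Put $\beta=\alpha/(32K^2)$. Call iteration $k$ *early* if $S_k<\beta z$, and *late* otherwise. Since $S_k$ is nondecreasing, the early iterations come first.

Suppose that $S\ge\max(\beta z,T_J)$. Then $S\ge\beta T/2$, and so

$$\alpha q_m(S)\ge\alpha\beta^2T/32=Te^{-\Lambda}.$$

Hence, for late $k$, the second part of Lemma 5.2 applies to both $p^k$ and $q(S_{k+1})$.

Sum Lemma 5.1 with $t=0$ over the early iterations and with $t=z$ over the late ones. The initial value $\Phi_0(p^1)$ is at most $JT_J^2$. The change from $\Phi_0$ to $\Phi_z$ costs at most $\Lambda T^2$. The terms containing $\alpha$ add up to at most $\alpha K(JS_{K+1}^2+\Lambda T^2)$. Thus

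$$\sum_{\rm early}e_k(0)+\sum_{\rm late}e_k(z)\le JT_J^2+2\Lambda T^2+S_{K+1}^2.\tag{5.3.2}$$

It remains to compare $e_k(z)$ with $e_k(0)$ for early $k$. Suppose that $b_k\le0$ and that $y_0$ attains $e_k(0)$. The choice $y=\min(y_0+z,U)$ shows that $e_k(z)\le e_k(0)$. If $b_k>0$, then $e_k(0)=-b_kx_k$, and the choices $y=z$ and $y=0$ give

$$e_k(z)-e_k(0)\le\min(b_kz,\ z^2/2).$$

The iterations with $b_k<z/K$ therefore contribute at most $z^2$ in all.

We count the early iterations with $b_k\ge z/K$. In such an iteration $S_k<U$, so (3.4) gives $x_k\ge\alpha S_k/16$. By Step 6,

$$S_{k+1}^2\ge b_kx_k/K\ge2\beta zS_k .$$

In terms of $u_k=S_k/(2\beta z)$ this reads $u_{k+1}\ge\sqrt{u_k}$. The sequence $(u_k)$ is nondecreasing, $u_1\ge2^{-J}$, and $u_k<1/2$ for early $k$. So there are at most $1+\log_2J\le\Lambda$ such iterations. Consequently,

$$\sum_{\rm early}(e_k(z)-e_k(0))\le(1+\Lambda/2)z^2\le\Lambda T^2.\tag{5.3.3}$$

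Add (5.3.2) and (5.3.3), and use

$$S_{K+1}^2=T_J^2+\frac1K\sum_k b_k^+x_k,\qquad T^2\le4z^2+T_J^2 .$$

The resulting multiple of $T_J^2$ is $(3\Lambda+J+1)T_J^2\le4\Lambda JT_J^2$. By (3.3), $JT_J^2\le4\cdot2^{-J}U^2\le U^2/d$. This proves (5.3.1).

## 6. CONVERGENCE OF THE ALGORITHM

We return to vectors. The next lemma shows that every unsuccessful iteration adds a definite amount to the sum estimated in Theorem 5.3.

**6.1 LEMMA.** *Let $z\in X$, $|z|\le R$. Suppose that either $|x_k|>2R$ or $f(x_k)>\max_{V(z)}f$. Then $b_k^+\cdot x_k\le R^2$, and*

$$b_k\cdot(y-x_k)+\tfrac12|y-z|^2\ge\frac{\rho^3}{280R},\qquad\forall y\in X.\tag{6.1.1}$$

*Proof.* Drop the index $k$. If $|x|>2R$, then $b^+=0$. The left side of (6.1.1) is then at least $b\cdot(z-x)-|b|^2/2\ge\rho R-\rho^2/2$, which suffices.

Let $|x|\le2R$, and put $\delta=\rho^2/28$. By (3.1),

$$b\cdot(y-x)>0,\qquad\forall y\in V(z).\tag{6.1.2}$$

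By Step 3 and the convexity of $X$,

$$b\cdot(y-x)\ge-\delta\max\{1,\ |y-x|/(2R)\},\qquad\forall y\in X.\tag{6.1.3}$$

Moreover, $b\cdot(w-x)=-\delta$ for some $w\in X$ with $|w-x|\le2R$, and hence with $|w-z|\le5R$.

Apply (6.1.3) to the point obtained from $x$ by setting to zero the coordinates in which $b$ is positive. This gives $b^+\cdot x\le\delta\le R^2$.

Now let $y\in X$ and $t=|y-z|$. Suppose first that $t\le\rho/2$, and put $\theta=\rho/(10R)$. Then $(1-\theta)y+\theta w\in V(z)$, and (6.1.2) gives

$$b\cdot(y-x)>\theta\delta=\rho^3/(280R).$$

Suppose next that $t>\rho/2$. The maximum in (6.1.3) is at most $3/2+t/(2R)\le7t^2/\rho^2$. So the left side of (6.1.1) is at least $t^2/4>\rho^2/16$, and the lemma follows.

**6.2 THEOREM.** *Let $z\in X$, $|z|\le R$, and $K>4760\,\Lambda\,(R/\rho)^3$. Then the output $x$ of Algorithm 4.1 satisfies $f(x)\le\max_{V(z)}f$.*

*Proof.* If not, the algorithm runs for $K$ iterations and Lemma 6.1 applies to each of them. Since $X$ is a box, the minimum over $y$ of the left side of (6.1.1) is the sum over the coordinates of the quantities $e_k(z_i)$. Adding (5.3.1) over the coordinates, we get

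$$\frac{K\rho^3}{280R}\le12\Lambda R^2+4\Lambda R^2+R^2\le17\Lambda R^2 .$$

This contradicts the choice of $K$.

**6.3.** *Proof of Theorem 2.1(a).* Pass to standard form. Take $z$ to be a minimizer with $|z|\le R$, and take $\rho=\varepsilon/(\sqrt2G)$. Then $f\le f(z)+\varepsilon$ on $V(z)$, and $R/\rho=\sqrt2n$.

Let $K=\lceil C_1n^3\log(nJ)\rceil$. By (3.3), $\Lambda$ is at most an absolute multiple of $\log C_1+\log(nJ)$. So Theorem 6.2 applies once $C_1$ is a large enough absolute constant. Since $J=O(\log d)$, the assertion follows.

## 7. OPTIMALITY OF THE ALGORITHM

We first construct smooth pseudoconvex functions whose minimizer is hidden behind a list of linear inequalities. In Lemmas 7.1 and 7.2, $X$ is any polyhedron and $16\varepsilon/G\le\rho\le R$.

We use the regularized maximum (compare [4, Chapter I])

$$M_\gamma(t_0,\dots,t_k)=\mathbb E\max_i(t_i+\gamma\xi_i),$$

where the $\xi_i$ are independent with a fixed even $C^\infty$ density supported in $[-1,1]$. This function is $C^\infty$, convex, nondecreasing, and at least $\max t_i$. Its gradient is a probability vector, and its second derivatives are bounded. An argument lying more than $2\gamma$ below the largest one may be omitted without changing the value. With a single argument, $M_\gamma(t)=t$.

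Put

$$\nu(x)=\sqrt{1+|x|^2}-1,\qquad t_0(x)=\nu(x)-\sqrt{1+4R^2}.$$

Then $t_0(x)\le-1$ for $|x|\le2R$. Choose $R'$, depending only on $R$, such that $t_0(x)\ge(1+|x|)/2$ for $|x|\ge R'$. Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi(0)=1$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$.

**7.1 LEMMA.** *Let $z\in X$, $|z|\le R$, $\sigma>0$ and $0<\gamma\le1/10$. Let $t_1,\dots,t_k$ be affine functions that are less than $-2\gamma$ on $V(z)$. For $\kappa>0$ put*

$$h=M_\gamma(t_0,t_1,\dots,t_k,\sigma\nu(\cdot-z)),\qquad F=\kappa h-2\varepsilon\chi(|\cdot-z|^2/\rho^2).$$

*Then $F$ is $C^\infty$ and pseudoconvex on $X$, with minimizer $z$. No point of $X\setminus V(z)$ is an $\varepsilon$-solution, and $F=\kappa h$ near every such point. If $\kappa\max(1,\sigma,|\nabla t_1|,\dots,|\nabla t_k|)\le G/2$, then $|\nabla F|\le G$.*

*Proof.* The function $h$ is convex. It satisfies $h\ge\sigma\nu(\cdot-z)$, with equality near every point of $V(z)$. Therefore $F(y)\ge\varphi(|y-z|)$, again with equality near $V(z)$, where

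$$\varphi(u)=\kappa\sigma(\sqrt{1+u^2}-1)-2\varepsilon\chi(u^2/\rho^2).$$

Note that $\varphi'(u)>0$ for $u>0$. So $z$ is the minimizer and $F(z)=-2\varepsilon$, whereas $F=\kappa h\ge0$ near $X\setminus V(z)$. The second term of $F$ has gradient of length at most $8\varepsilon/\rho\le G/2$, which gives the bound on $\nabla F$.

To check pseudoconvexity, let $x,y\in X$ with $\nabla F(x)\cdot(y-x)\ge0$. If $x\in V(z)$, then $(x-z)\cdot(y-x)\ge0$. Thus $|y-z|\ge|x-z|$, and $F(y)\ge\varphi(|x-z|)=F(x)$.

If $x\notin V(z)$, the convexity of $h$ gives

$$h(y)\ge h(x)\ge\sigma\nu(x-z)>\max_{V(z)}h .$$

Hence $y\in X\setminus V(z)$, and $F(y)=\kappa h(y)\ge F(x)$. This completes the proof.

**7.2 LEMMA.** *Let $\mathcal A$ be a finite set of affine functions, and $Z$ a finite set of points of $X$ of length at most $R$. Suppose that an adversary can reply to any successive points $x_1,\dots,x_K\in X$ with functions $A_k\in\mathcal A$ such that*

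(i) *$A_k(x_k)\ge0$ for every $k$;*

(ii) *at the end there is a $z\in Z$ for which every $A_k$ is negative on $V(z)$.*

*Then every deterministic method needs at least $K$ evaluations in the worst case.*

*Proof.* By finiteness and compactness there is an $\eta\in(0,1]$ such that $A\le-2\eta$ on $V(z)$ whenever $A\in\mathcal A$, $z\in Z$ and $A<0$ on $V(z)$. Choose $H$ such that $2|A(x)+\eta|$ and $\nu(x-z)$ are at most $H(1+|x|)$ for all $A\in\mathcal A$, $z\in Z$ and $x\in\mathbb R^d$. Choose $\theta\in(0,1)$ with

$$\theta H(1+R')\le\eta/4.\tag{7.2.1}$$

Put $t_k=\theta^k(A_k+\eta)$, $\sigma=\theta^{K+1}$ and $\gamma=\theta^K\eta/10$. Fix in advance a $\kappa$ that is small enough for Lemma 7.1 whatever the replies are.

Consider a method making $K-1$ evaluations, and call its output $x_K$. Answer the evaluation at $x_k$ with the derivatives of $\kappa M_\gamma(t_0,\dots,t_k)$. At the end take $z$ from (ii) and form $F$ as in Lemma 7.1. By (i), no $x_k$ lies in $V(z)$.

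If $|x_k|\le R'$, then $t_k(x_k)\ge\theta^k\eta$, while all later arguments of $h$ are at most $\theta^k\eta/4$. If $|x_k|>R'$, then $t_0(x_k)$ exceeds every other argument by at least $1/4$. In both cases the later arguments may be omitted near $x_k$. So all the answers were correct for $F$, and $x_K$ is not an $\varepsilon$-solution.

**7.3. The adversary.** Let $s=\lfloor n/250\rfloor$ and $\rho=R/(10\sqrt2\,s)$, so that $\rho\ge16\varepsilon/G$. We change the unit of length so that $\rho=1$.

Select $s$ disjoint *groups* of coordinates. A group $E$ consists of one *marker* coordinate, written $y_E$, and $w\le s^2$ *blocks* of $D$ coordinates each. For a set $B$ of coordinates write $y(B)=\sum_{i\in B}y_i$.

A point of $Z$ is obtained by choosing one group, and one coordinate in each of its blocks. The marker of this group is given the value $8s$, the chosen coordinates the value $2$, and all other coordinates the value $0$. Such a point has length at most $9s\le R$.

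The construction rests on the functions

$$A_{E,B}(y)=\frac{y_E-2}{8s}-y(B),\tag{7.3.1}$$

where $B$ is a subset of a block of $E$. Let $z\in Z$, and let $y\ge0$ with $|y-z|\le1$. Then $A_{E,B}(y)\le-1/(8s)$ in each of the following cases.

- The point $z$ belongs to the group $E$ and has a chosen coordinate in $B$. Here $y_E\le8s+1$ and $y(B)\ge1$.
- The point $z$ belongs to another group. Here $y_E\le1$ and $y(B)\ge0$.

The second case depends on the sign constraints. It allows the adversary to disclose information about one group without disclosing anything about the others.

Let $1=m_0<m_1<\dots<m_\ell\le D$ be integers. For each block the adversary keeps a *current set* $B$, initially of size $m_\ell$. A block is *live* if $|B|>1$. A group is *open* if at least half of its blocks are live. Given $x\in X$, the adversary uses the first of the following rules that applies.

*Rule 1.* If $\sum_{E\text{ open}}x_E\le8s-2$, reply with $A(y)=8s-2-\sum_{E\text{ open}}y_E$.

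*Rule 2.* For each live block of an open group $E$, with $|B|=m_t$, let $B'$ consist of $m_{t-1}$ coordinates of $B$ at which $x$ is smallest. If $A_{E,B'}(x)\ge0$ for some such block, reply with this function. Replace $B$ by $B'$ in that one block.

*Rule 3.* Reply with $A(y)=v\cdot y-w/4$, where

$$v\cdot y=\sum\frac{|B'|}{|B|}\,y(B)$$

and the sum runs over the live blocks of the open groups.

We check 7.2(i) for Rule 3. Put $\tau_E=(x_E-2)^+/(8s)$. Since Rule 1 does not apply, $\sum_{E\text{ open}}\tau_E>1/2$. Since Rule 2 does not apply, every live block of an open group $E$ satisfies

$$\frac{|B'|}{|B|}\,x(B)\ge x(B')\ge\tau_E .$$

Each open group has at least $w/2$ live blocks. Hence, whenever Rules 1 and 2 both fail,

$$v\cdot x>w/4.\tag{7.3.2}$$

A group ceases to be open only after more than $w\ell/2$ uses of Rule 2 within it. So after

$$K=\lfloor sw\ell/2\rfloor\tag{7.3.3}$$

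replies some group is still open, and it has been open throughout. Choose $z$ in this group, with its chosen coordinates in the final current sets. The replies of Rule 1 are at most $-1$ on $V(z)$. The replies of Rule 2 are negative on $V(z)$ by the two cases above. To obtain 7.2(ii), it remains only to deal with Rule 3.

**7.4.** *Proof of Theorem 2.1(b).* Take $w=s^2$ and $D=\lfloor d^{1/4}\rfloor$. Since $d\ge n^4$, we have $D\ge s$ and $s+s^3D\le d$. Define

$$m_{t+1}=\max\{32m_t,\ \lceil256m_t^2/s\rceil\},$$

and let $\ell$ be the largest index with $m_\ell\le D$.

In Rule 3 we then have $|B'|/|B|\le1/32$ and $|B'|^2/|B|\le s/256$. It follows that $v\cdot z\le s^2/16$ and $|v|^2\le s^4/256$. Thus $v\cdot y\le s^2/8<w/4$ on $V(z)$, and Lemma 7.2 applies.

We estimate $\ell$ in two ways. As long as $32^t\le s$ we have $m_t=32^t$, and so $\ell\ge\lfloor\log_{32}s\rfloor$. Also $m_{t+1}\le256m_t^2$ gives $256m_t\le256^{2^t}$, and so $\ell\ge\lfloor\log_2\log_{256}D\rfloor$. Therefore $\ell\ge c'\log(n\log d)$ for an absolute $c'>0$. Now (7.3.3) gives the assertion.

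**7.5.** *Proof of Theorem 2.1(c).* We keep the groups and blocks of 7.3, with $w=s^2$ and with $D$ to be chosen. For each block $B$ draw a uniform coordinate $i(B)$ and a uniform number $c_B\in[1,2]$. Draw also a uniform group $E^*$. All draws are independent. Let $z\in Z$ be given by $E^*$ and the coordinates $i(B)$ of its blocks.

Put $\eta=1/(16s)$, and consider the affine functions

$$\theta\Big(8s-2-\sum_Ey_E+\eta\Big),\qquad \theta c_B\big(A_{E,\{i(B)\}}(y)+\eta\big),\qquad\theta^2(y_E-3+\eta).\tag{7.5.1}$$

There is one function of the second kind for each block $B$, with $E$ its group, and one of the third kind for each group. Choose $H$ and $\theta$ as in (7.2.1); they can be taken to depend on $s$ only. Let $\sigma=\theta^3$ and $\gamma\le\theta^2\eta/10$.

Form $F$ by Lemma 7.1 from all the functions (7.5.1), except the one of the third kind belonging to $E^*$. The factor $\kappa$ is fixed independently of the draws. Let $h^0$ be the regularized maximum of $t_0$ and all the functions (7.5.1). Then $h^0$ does not depend on $E^*$.

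At every $x\in X$, either $\sum_Ex_E\le8s-2$ or some $x_E\ge3$. So a function of the first or third kind is at least $\theta^2\eta$ at $x$.

Say that $x$ *fits* $E$ if $|x|\le R'$ and $x_{i(B)}>\eta$ for every block $B$ of $E$. We claim that, if $x\in X$ does not fit $E^*$, then $x\notin V(z)$ and $F=\kappa h^0$ near $x$. It is enough to find a positive argument, common to $h$ and $h^0$, that exceeds by more than $2\gamma$ the two arguments in which they differ.

- If $|x|>R'$, take $t_0$.
- If $|x|\le R'$ and $x_{E^*}<5/2$, take the function of size at least $\theta^2\eta$ just found.
- Otherwise some block of $E^*$ has $A_{E^*,\{i(B)\}}(x)\ge0$. Take its function, which is at least $\theta\eta$.

This proves the claim.

Fix the random choices of the method, and run it on $\kappa h^0$. Suppose it produces $K=\lfloor s^3/4\rfloor$ points, the output included. Call a block *exposed* at a point if its function is within $2\gamma$ of the largest argument of $h^0$ there. The answer at that point involves the data $(i(B),c_B)$ of exposed blocks only.

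Prescribe an index $k$ and sets $P_1,\dots,P_{k-1}$ of blocks. Let $x$ be the $k$th point the method would choose if its earlier answers were computed retaining, among the functions of the second kind, only those in $P_1,\dots,P_{k-1}$ respectively. (Extend the method arbitrarily if it is undefined on these answers.) This point is independent of the data of all other blocks. For those other blocks we have two estimates.

- For one block, the probability that $|x|\le R'$ and $x_{i(B)}>\eta$ is at most $(R'/\eta)^2/D$.
- For two blocks, the probability that their functions are both at least $\theta^2\eta/2$ at $x$ and differ by at most $2\gamma$ is at most $16\gamma/(\theta^2\eta)$. To see this, condition on everything but one of the two multipliers $c_B$.

There are at most $K2^{s^3K}$ prescriptions, and every point of the actual run arises from one of them. Take $D$ so large and $\gamma$ so small, in terms of $s$, that all these events together have probability at most $1/8$.

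Outside these events, each point of the run exposes at most one new block. Also, a point fits $E$ only if all $s^2$ blocks of $E$ were exposed earlier. So at most $s/4$ groups are fitted. Since $E^*$ is independent of the run, it is fitted with probability at most $1/8+1/4<1/2$. When it is not fitted, the claim shows that the run on $F$ is identical and fails. Averaging over the random choices of the method completes the proof.

**7.6.** *Remark.* The function $F$ has $\nabla F(z)=0$, and for small $\kappa$ its Hessian has norm at most an absolute multiple of $\varepsilon/\rho^2$. Consider, then, objectives with $r=1$ that are pseudoconvex on $X$ and have an $L$-Lipschitz gradient vanishing at $x^*$. Taking $\rho$ proportional to $\sqrt{\varepsilon/L}$ in Theorem 6.2 and in this section, we see that Theorem 2.1 holds for this class with $n=R\sqrt{L/\varepsilon}$ and other absolute constants. Its cost on the orthant is thus $\varepsilon^{-3/2}$, up to the logarithmic factor, compared with $O(\varepsilon^{-1})$ without constraints [6].

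## 8. OTHER FEASIBLE SETS

**8.1.** *Proof of Theorem 2.2(a).* For the upper bound we use a multiplicative rule of the type in [3, 11]. Let $v_1,\dots,v_M$ be the vertices, and put $\eta=1/(6n)$. Start with the weights $\lambda_i=1/M$.

At $x=\sum\lambda_iv_i$ take an active gradient $g$, and put $\Delta=\max_ig\cdot(v_i-x)$. If $\Delta=0$, then $g\cdot(y-x)=0$ on $X$, so $x$ is a minimizer. Otherwise put

$$u_i=-\eta\,g\cdot(v_i-x)/\Delta\ge-\eta,$$

and replace $\lambda_i$ by $\lambda_i(1+u_i)$. The weights remain positive with sum one.

Write $x^*=\sum\zeta_iv_i$ as a convex combination. We claim that, if $x$ is not an $\varepsilon$-solution, then

$$\sum\zeta_i\log(1+u_i)\ge\eta^2.\tag{8.1.1}$$

Let $\mu=\sum\zeta_i\min(1,u_i^+)$. If $\mu\ge4\eta$, the left side of (8.1.1) is at least $\mu\log2-2\eta\ge\eta^2$.

If $\mu<4\eta$, put $\zeta_i'=\zeta_i(1-u_i^+)^+$. We have $\log(1+u)\ge u(1-u)^+$ for $u\ge0$, and $\log(1+u)\ge u-\eta^2$ for $-\eta\le u<0$. So the left side of (8.1.1) is at least $\sum\zeta_i'u_i-\eta^2$. Let $v$ be a vertex attaining $\Delta$, and set

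$$y=(1-2\eta)\sum\zeta_i'v_i+\tau v,\qquad\tau=1-(1-2\eta)(1-\mu)\in[2\eta,6\eta].$$

Then $y\in X$ and $|y-x^*|\le\tau R\le\varepsilon/G$, so $f(y)<f(x)$. By (3.1),

$$(1-2\eta)\sum\zeta_i'u_i>\tau\eta\ge2\eta^2,$$

and (8.1.1) follows.

The quantity $\sum\zeta_i\log\lambda_i$ starts at $-\log M$ and is never positive. Hence at most $36n^2\log M$ evaluations are unsuccessful.

For the lower bound use 7.3 with $w=s$, $D=\lfloor d^{1/4}\rfloor$, $m_t=40^t$ and $\ell=\lfloor\log_{40}D\rfloor$. In the units of 7.3 the simplex is $\{x\ge0\mid\sum x_i=10s\}$, and it contains $Z$. On this simplex the vector $v$ of Rule 3 satisfies $v\cdot x\le10s/40=w/4$. By (7.3.2), Rule 3 is never reached. So Lemma 7.2 and (7.3.3) give the bound $\lfloor s^2\ell/2\rfloor\ge cn^2\log d$.

**8.2.** *Proof of Theorem 2.2(b).* The upper bound is the classical one [10, 15]. Let $Y=\{x\in X\mid|x-\bar x|\le R\}$, and cut $Y$ repeatedly through its center of gravity by means of (3.1). As long as no $\varepsilon$-solution is found, the set $x^*+(Y-x^*)/(2n)$ survives. By Grünbaum's theorem [5], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Comparing volumes in the affine hull of $Y$, we find at most $3d\log(2n)$ unsuccessful evaluations.

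For the lower bound, scale so that $R=3$. Let $m=\lfloor(d-1)/2\rfloor$, and let $Q$ be the largest power of two with $336Q^3\le n$. Put $\rho=1/(7Q^3)$, so that $\rho\ge16\varepsilon/G$.

A maximal $1/Q$-separated subset of the unit ball of $\mathbb R^m$ has at least $Q^m$ points, by comparison of volumes. Assign distinct points $v_a$ of such a set to the indices $a\in\{0,\dots,Q-1\}^m$. Put

$$z_a=\big(a/(Q\sqrt m),\ v_a,\ |v_a|^2\big),$$

with a zero appended if necessary. Let $Z$ be the set of these points and $X$ its convex hull. The diameter of $X$ and the lengths $|z_a|$ are at most $3$.

Let $y=\sum_{a'}\lambda_{a'}z_{a'}\in V(z_a)$. The expression

$$|v_{a'}-v_a|^2=|v_{a'}|^2-|v_a|^2-2v_a\cdot(v_{a'}-v_a)$$

is a linear function of $z_{a'}-z_a$, of norm at most $3$. Averaging with the weights $\lambda_{a'}$ gives $(1-\lambda_a)/Q^2\le3\rho$. Consequently,

$$|Q\sqrt m\,y_i-a_i|\le3\rho Q^3<\tfrac12,\qquad1\le i\le m.\tag{8.2.1}$$

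The adversary keeps an interval of possible values for each $a_i$. Given $x$, it picks an interval containing more than one value, with half-integer midpoint $\tau$. It replies with $\pm(Q\sqrt m\,y_i-\tau)$, the sign being chosen to make the value at $x$ nonnegative. It then retains the half of the interval on which $\pm(a_i-\tau)$ is negative.

This can be done $m\log_2Q$ times. By (8.2.1), all the replies are negative on $V(z_a)$ for the remaining index $a$. Lemma 7.2 gives the bound $m\log_2Q\ge cd\log n$, and the proof is complete.

## REFERENCES

1. K. J. ARROW AND A. C. ENTHOVEN, Quasi-concave programming, *Econometrica* **29** (1961), 779–800.
2. S. BUBECK, N. R. DEVANUR, Z. HUANG, AND R. NIAZADEH, Multi-scale online learning: Theory and applications to online auctions and pricing, *J. Mach. Learn. Res.* **20** (2019).
3. N. CESA-BIANCHI, Y. MANSOUR, AND G. STOLTZ, Improved second-order bounds for prediction with expert advice, *Machine Learning* **66** (2007), 321–352.
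4. J.-P. DEMAILLY, "Complex Analytic and Differential Geometry," Institut Fourier, Grenoble, 2012.
5. B. GRÜNBAUM, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10** (1960), 1257–1261.
6. E. HAZAN, K. Y. LEVY, AND S. SHALEV-SHWARTZ, Beyond convexity: Stochastic quasi-convex optimization, arXiv:1507.02030, 2015.
7. M. HERBSTER AND M. K. WARMUTH, Tracking the best expert, *Machine Learning* **32** (1998), 151–178.
8. R. KHACHATRYAN AND F. LARA, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization, arXiv:2611.15144, 2026.
9. K. C. KIWIEL, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Programming* **90** (2001), 1–25.
10. A. YU. LEVIN, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.* **6** (1965), 286–290.
11. N. LITTLESTONE, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2** (1988), 285–318.
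12. A. S. NEMIROVSKY AND D. B. YUDIN, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
13. YU. E. NESTEROV, Minimization methods for nonsmooth convex and quasiconvex functions, *Ekonom. i Mat. Metody* **20** (1984), 519–531.
14. YU. NESTEROV, Primal subgradient methods with predefined stepsizes, arXiv:2311.13838, 2023.
15. D. J. NEWMAN, Location of the maximum on unimodal surfaces, *J. Assoc. Comput. Mach.* **12** (1965), 395–398.
16. V. P. SREEDHARAN, ε-Subgradient projection algorithm, *J. Approx. Theory* **51** (1987), 27–46.
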